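# Minimizing the Misclassification Error Rate Beyond Convex Surrogates: The Gain Is Polylogarithmic

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much any efficient algorithm that returns a linear predictor can improve on hinge loss minimization. If some predictor has error rate $\nu$ at margin $1/B$, the hinge loss guarantees misclassification error $(B+1)\nu$. We show that, under the randomized Exponential Time Hypothesis, no polynomial-time proper learner guarantees $o(B/\log^{3/2}B)\,\nu$. We also give a polynomial-time proper learner that guarantees $O(B/\log^{1/2+c}B)\,\nu$ for an absolute constant $c>0$. Thus proper learning can beat every convex surrogate, and the best possible improvement is a polylogarithmic factor.

## 1. Introduction

Learning a half-space from noisy labels is a basic problem whose computational limits are still poorly understood. Matching the error of the best half-space is NP-hard, even if that half-space is also charged for every point within a given margin (Ben-David & Simon, 2000). One therefore settles for error $\alpha\nu+\epsilon$, where $\nu$ is the best error rate at margin $1/B$, and asks how small the ratio $\alpha$ can be.

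The usual approach is to minimize a convex surrogate. Ben-David, Loker, Srebro & Sridharan (2012) showed that the hinge loss has ratio $B+1$, and that no convex loss improves on this by more than a factor of two. They noted that an improper learner, which may return a non-linear predictor, can do slightly better, and asked whether a proper learner can too. Behind this is a broader question: is the factor $B$ the price of convexity, or the price of efficient computation?

We show that it is the price of efficient computation, up to a factor of $\log^{3/2}B$. This applies to non-convex losses, reweighting, outlier removal and any other polynomial-time method that ends with a linear predictor. We also show that a polylogarithmic improvement can be attained, so proper learners do beat convex surrogates.

### 1.1. More Related Work

Long & Servedio (2011) and Birnbaum & Shalev-Shwartz (2012) give efficient improper learners with ratio $O(B/\sqrt{\log B})$. This bound is sometimes quoted without the square root, including by Ben-David et al. (2012). Our learner has a smaller ratio and is proper. Daniely et al. (2014) prove a lower bound of $B/\mathrm{polylog}\,B$ for kernel-based learners that minimize a convex loss. They restrict the algorithm, whereas we restrict only its running time and output. Daniely (2016) proves sub-polynomial lower bounds for improper learning under an average-case assumption.

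The closest work is that of Diakonikolas, Kane & Manurangsi (2019). Their proper learner has ratio $\alpha$ and runs in time $\mathrm{poly}(d)(1/\epsilon)^{\tilde O((B/\alpha)^2)}$, which is not polynomial when $\alpha=o(B)$. For polynomial time, they rule out the ratio $B^{1/\mathrm{polyloglog}\,B}$ assuming $\mathrm{NP}\neq\mathrm{RP}$. Assuming also the Sliding Scale Conjecture, they rule out $B^{c}$ for some $c>0$.

Our lower bound encodes sparse solutions of linear equations as half-spaces, following Arora et al. (1997) and Diakonikolas et al. (2019). It uses random functions as lossless condensers (see Ta-Shma et al., 2007). Comparing assignments through short fingerprints appears in Karthik et al. (2019), and soundness against lists of assignments in Barto & Kozik (2022). We do not use the PCP theorem.

Our algorithm uses a random direction that happens to correlate with the target, as do Long & Servedio (2011) and Alman et al. (2026). It also uses a moment relaxation (Lasserre, 2001), and a random ball packing built from devices of Luby (1986) and Calinescu et al. (2004).

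## 2. Setting

Let $\mathcal D$ be a distribution over pairs $(\mathbf x,y)$, with $\mathbf x$ in the Euclidean unit ball of $\mathbb R^d$ and $y\in\{\pm1\}$. The misclassification error and margin error of a linear predictor are

$$R_{01}(\mathbf w,w_0)=\Pr\big(y(\langle\mathbf w,\mathbf x\rangle+w_0)\le0\big),\qquad R_m(\mathbf w,w_0)=\Pr\big(y(\langle\mathbf w,\mathbf x\rangle+w_0)<1\big).$$

For $B\ge2$, let $\nu=\inf\{R_m(\mathbf w,w_0):\|\mathbf w\|\le B\}$.

An *efficient proper learner with ratio $\alpha(B)$* receives $B$, $\epsilon$ and independent examples from $\mathcal D$, and runs in time $\mathrm{poly}(d,B,1/\epsilon)$. For every $\mathcal D$, with probability at least $2/3$, it returns a linear predictor of any norm with

$$R_{01}\le\alpha(B)\,\nu+\epsilon .$$

The *randomized Exponential Time Hypothesis* (see Impagliazzo & Paturi, 2001) states that, for some $\delta_0>0$, no bounded-error randomized algorithm decides 3-SAT on $N$ variables in time $O(2^{\delta_0N})$.

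Logarithms are to base 2. We treat Gaussian samples and solutions of semidefinite programs as exact. Our programs have polynomial size, and their unknowns may be confined to a box of polynomial side. The ellipsoid method therefore either proves infeasibility or meets every constraint up to an exponentially small error, which our estimates can absorb.

## 3. Misclassification Error Guarantees of Efficient Learners

Our first result says that the hinge loss is nearly optimal among all efficient proper learners.

**Theorem 1.** *Under the randomized Exponential Time Hypothesis, no efficient proper learner has ratio $o(B/\log^{3/2}B)$.*

Our second result says that a polylogarithmic factor in this statement is necessary.

**Theorem 2.** *For an absolute constant $c>0$, there is an efficient proper learner with ratio $O(B/\log^{1/2+c}B)$.*

### 3.1. The guarantee on a finite sample

We derive Theorem 2 from a statement about points $\mathbf z_1,\dots,\mathbf z_n$ in the unit ball. Say that $\mathbf v$ *errs* on point $i$ if $\langle\mathbf v,\mathbf z_i\rangle\le0$. Suppose that an unknown vector $\mathbf v^*$ with $\|\mathbf v^*\|\le B$ has hinge losses

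$$s_i^*=(1-\langle\mathbf v^*,\mathbf z_i\rangle)_+\le 2B,$$

and that its set of *outliers* $\mathcal O=\{i:s_i^*>0\}$ has size at most a given $K\ge1$.

**Proposition 3.** *In randomized time $\mathrm{poly}(n,d,B)$ one can find, with probability at least $0.9$, a vector that errs on $O(KB/\log^{1/2+c}B)$ points.*

By increasing $B$, we may assume that $W=\log B$ is a sufficiently large integer. By repeating every point $B^2$ times, we may assume that $K\ge B^2$.

A *$\beta$-filter with error $E$* is a polynomial-time procedure that, given any subset of the points, does one of the following. Which of the two it does is determined by its input.

* It returns a random vector that, with probability at least $1/2$, errs on at most $E$ points of the subset.
* It returns a set $U$ of at most $20KB$ points of the subset with $\sum_{i\in U}s_i^*>KB/\beta$.

In the second case we can remove outliers from $U$ with a random half-space.

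**Lemma 3.1.** *Let $1\le\beta\le W$. Given a $\beta$-filter with error $E$, one can find, with probability at least $0.9$, a vector that errs on $E+O(KB/W)$ points. The running time is $\exp(O(\beta^2\log W))\cdot\mathrm{poly}(n,d,B)$.*

The Perceptron gives a $\beta$-filter with error $O(KB/\beta)$, which leads to a gain of about $\sqrt W$. The main step is to do better than this.

**Lemma 3.2.** *There is an absolute constant $\theta>0$ such that, for $n\le2^{W^3}$ and $1\le\beta\le\sqrt W$, there is a $\beta$-filter with error $O(KB/(\beta W^\theta))$.*

### 3.2. Concentrating the loss

Hinge loss minimization performs badly when its loss is spread thinly, about one unit per misclassified point. The filter of Lemma 3.2 gathers this loss onto fewer points.

A relaxation describes how the predictor changes if a given point is an outlier. We add a sparse random combination of these changes to the relaxed predictor. Each change concentrates the loss within a ball, in a geometry where points are close if they tend to be outliers together. The changes can be combined safely if the balls are disjoint, so we need disjoint balls that cover most of the outliers.

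Put $g=\lceil100\log W\rceil$. A *ball* is a pair $\tau=(j,r)$, with center $j$ and integer radius $W^{0.9}\le r\le W/10$. Given a distance function $\Delta$, a point $i$ is

* *inside* $\tau$ if $\Delta(i,j)<r-10g$,
* on the *rim* of $\tau$ if $|\Delta(i,j)-r|\le10g$,
* *outside* $\tau$ otherwise.

Two balls $(j,r)$ and $(j',r')$ are *separated* if $\Delta(j,j')>r+r'+10g$.

**Lemma 3.3.** *There is an absolute constant $\theta\in(0,0.1]$ with the following property. Every metric space $(Y,\Delta)$ with $|Y|\le W^6$ has a random family of pairwise separated balls, centered in $Y$, such that for every metric space $Y\cup\{i\}$ extending $Y$:*

1. *The expected number of balls with $i$ on their rim is at most $W^{-0.8}$.*
2. *If $i$ is within $3g$ of $Y$, the probability that $i$ is inside no ball is at most $W^{-\theta}+W^{-0.8}$.*

## 4. Including Estimation Error

Proposition 3 implies Theorem 2 by uniform convergence. Fix a predictor with $\|\mathbf w\|\le B$ and $R_m\le\nu+\epsilon/B$. Clipping its bias to $[-B-1,B+1]$ does not increase $R_m$.

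Draw $n=O(dB^2/\epsilon^2)$ examples. Set $\mathbf z_i=y_i(\mathbf x_i,1)/2$ and $\mathbf v^*=2(\mathbf w,w_0)$, so that $\|\mathbf v^*\|\le5B$. By Hoeffding's inequality and the VC bound, the following both hold with probability at least $0.9$:

* $\mathbf v^*$ has at most $(\nu+2\epsilon/B)n$ outliers.
* Every linear predictor has empirical error within $\epsilon$ of its true error.

Run Proposition 3 with norm bound $5B$ for each $K\in\{1,\dots,n\}$, and keep the output with the fewest errors. Its true error is $O(B/\log^{1/2+c}B)\,\nu+O(\epsilon)$. Rescaling $\epsilon$ gives Theorem 2.

## 5. Proofs of Theorem 1 and Proposition 3

### 5.1. The lower bound

*Proof of Theorem 1.* Fix a constant $k\ge3$. Until the last step, implied constants may depend on $k$.

Take a 3-CNF formula and split its variables into $k$ groups of size $m$. By padding, assume that $4k$ divides $m$. Put

$$\ell=m/k,\qquad L=2^{\ell/4},\qquad D=k^5 .$$

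**Step 1: Fingerprints.** Choose independent uniformly random functions $h_1,\dots,h_D:\{0,1\}^m\to\{0,1\}^\ell$. With probability $1-o(1)$, every $S\subseteq\{0,1\}^m$ with $|S|\le L$ satisfies

$$\frac1D\sum_{s=1}^D|h_s(S)|\ge\Big(1-\frac{2k}D\Big)|S|.\tag{1}$$

To see this, fix $S$ of size $q$ and reveal the $Dq$ hash values one at a time. Each repeats an earlier value of the same function with conditional probability at most $L2^{-\ell}=2^{-3\ell/4}$. So the probability of $2kq$ repeats is at most $2^{Dq}2^{-3mq/2}$. There are at most $2^{mq}$ sets of size $q$, and summing over $q\geq 1$ proves the claim. We assume (1) from now on.

Let $P$ be a distribution on $\{0,1\}^m$ with at most $L$ atoms. Decode a value of $h_s$ to its most probable preimage under $P$. A sample of $P$ is then recovered from its fingerprint with probability

$$\sum_{f}\ \max_{a:\,h_s(a)=f}P(a)=\int_0^1\big|h_s(\{a:P(a)>x\})\big|\,dx .$$

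By (1), this is at least $1-2k/D$ on average over $s$.

**Step 2: A linear system.** We introduce three kinds of tables of unknowns.

* For each group $i$, a table $P_i$ indexed by $\{0,1\}^m$.
* For each set $T$ of three groups, a table $P_T$. It is indexed by the assignments to these groups that satisfy all clauses contained in them.
* For each $s\le D$, a table $Q_s$ indexed by $(\{0,1\}^\ell)^k$.

If some $P_T$ has no entries, the formula is unsatisfiable and we stop. There are $O(1)$ tables, each with at most $2^{3m}$ entries. We impose $O(1)$ conditions:

* Each table sums to 1.
* For $i\in T$, the marginal of $P_T$ on group $i$ is $P_i$.
* For all $T$ and $s$, applying $h_s$ to each of the three groups maps $P_T$ to the marginal of $Q_s$ on $T$.

A satisfying assignment gives a solution in which each table has a single 1 and is otherwise zero.

Conversely, suppose that the tables are non-negative, have at most $L$ non-zero entries each, and satisfy each condition up to $\ell_1$ error $\eta$. We claim that the formula is satisfiable if $\eta=\eta(k)$ is small enough.

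Normalize the tables to distributions, which leaves errors $O(\eta)$. By Step 1 there is an $s$ for which the decoding failure probabilities of $P_1,\dots,P_k$ sum to at most $2k^2/D$. Draw $(f_1,\dots,f_k)$ from $Q_s$, and decode each $f_i$ using $P_i$.

For each $T$, the law of $(f_i)_{i\in T}$ is within $O(\eta)$ of the law of the fingerprints of a sample from $P_T$. The marginals of that sample are within $O(\eta)$ of the $P_i$. Hence the decoded assignment violates a clause contained in $T$ with probability at most $2k^2/D+O(\eta)$. Summing over at most $k^3/6$ triples gives $1/3+O(\eta)<1$. Every clause is contained in some triple, so the claim follows.

**Step 3: Short equations.** Each condition is a family of equations between sums, and each entry occurs at most once in that family. Compute every sum by a balanced binary tree, with a new unknown at each internal node. The system now consists of *elementary* equations of the forms

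$$u=u'+u'',\qquad u=u',\qquad u=0,\qquad u=1.$$

There are $O(2^{3m})$ unknowns and equations. Each unknown occurs in $O(1)$ equations, and only $O(1)$ equations have the last form. The trees have depth at most $3m$, so a satisfying assignment gives a 0/1 solution with $O(m)$ ones.

**Step 4: The distribution.** Replace the constant 1 by a further unknown $u_0$. Let $\xi=\sigma/L$, where $\sigma=\sigma(k)>0$ is a small constant. We form the following weighted inequalities.

* For each elementary equation $F(\mathbf u)=0$, the two inequalities $\xi u_0\pm F(\mathbf u)>0$, with weight $L$ each.
* For each unknown $u_j$ with $j\neq0$, the inequality $\xi u_0+u_j>0$, with weight $L$.
* For each unknown $u_j$ with $j\neq0$, the inequality $\xi u_0-u_j>0$, with weight 1.

Each has the form $\langle\mathbf u,\mathbf z\rangle>0$ with $\|\mathbf z\|\le2$. Let $Z=O(2^{4m})$ be the total weight. To sample from $\mathcal D$, choose $\mathbf z$ with probability proportional to its weight, choose a uniform sign $y$, and output $(y\mathbf z/2,\,y)$.

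**Case 1: The formula is satisfiable.** Take the 0/1 solution $\mathbf u$ with $u_0=1$, and the predictor $(2\mathbf u/\xi,0)$. It has margin at least 1 except on the weight-one inequalities with $u_j=1$. So for a suitable $B=\Theta(L\sqrt m)$,

$$\nu=O(m/Z).\tag{2}$$

**Case 2: The formula is unsatisfiable.** We show that every linear predictor $(\mathbf u,w_0)$ has

$$R_{01}\ge L/(2Z).\tag{3}$$

If $\langle\mathbf u,\mathbf z\rangle\le0$, then at least one of the two examples made from $\mathbf z$ is misclassified, whatever the bias. So if (3) fails, $\mathbf u$ satisfies all the inequalities of weight $L$ and violates fewer than $L$ of the others.

Adding a pair of inequalities of the first kind gives $u_0>0$, so we may scale to $u_0=1$. Then fewer than $L$ of the other unknowns are at least $\xi$, and the rest lie in $(-\xi,\xi)$. Round the latter to zero.

Every elementary equation now holds up to error $4\xi$. Moreover, it holds exactly unless it contains a non-zero unknown or the constant 1, and there are only $O(L)$ such equations. The total error is therefore $O(L\xi)=O(\sigma)$. Summing along the trees, each condition of Step 2 holds up to $\ell_1$ error $O(\sigma)$. For small $\sigma$ this makes the formula satisfiable, a contradiction.

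**Step 5: Running the learner.** Suppose a learner has ratio $\alpha(B)=o(B/\log^{3/2}B)$. Since $\log B=\Theta(m)$, we have $\alpha(B)=o(L/m)$. Run the learner with $\epsilon=L/(8Z)$, and compute the error of its output exactly. By (2) and (3), comparing this error with $L/(2Z)$ decides satisfiability with bounded error, for large $m$.

The quantities $d$, $B$ and $1/\epsilon$ are all $O(2^{4m})$. The total time is thus $O(2^{Cm})$, where $C$ depends on the learner but not on $k$. For a formula on $N$ variables this is $O(2^{CN/k})$. Taking $k>C/\delta_0$ contradicts the hypothesis. $\square$

### 5.2. Removing outliers and packing balls

*Proof of Lemma 3.1.* Let $h=\sqrt{8\ln W}$. Run the filter on the remaining points. Whenever it returns a set $U$, draw a fresh standard Gaussian vector $\boldsymbol\omega$, delete every $i\in U$ with $\langle\boldsymbol\omega,\mathbf z_i\rangle\ge h$, and run it again. Give up if more than $W^2$ such deletion stages are needed.

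Put $\mathbf u=-\mathbf v^*/\|\mathbf v^*\|$ and $\sigma_i=\langle\mathbf u,\mathbf z_i\rangle$. Points that are not outliers have $\sigma_i<0$, and outliers have $s_i^*\le1+B(\sigma_i)_+$. So at any stage,

$$\sum_{i\in U\cap\mathcal O}(\sigma_i)_+\ge K/\beta-K/B\ge K/(2\beta).$$

Since $\sum_{q\le K}q^{-3/4}<4K^{1/4}$, there is a $q\le K$ such that $q$ outliers in $U$ have $\sigma_i\ge(K/q)^{3/4}/(8\beta)$. Call them *targets*, and put $\rho=q/K$. As $\sigma_i\le1$, we have $8\beta\rho^{3/4}\ge1$.

Let $a=8\beta\rho^{3/4}h\ge1$, and condition on $\langle\boldsymbol\omega,\mathbf u\rangle\ge a$.

* Each target is deleted with probability at least $1/2$. So at least $q/4$ targets are deleted with probability at least $1/3$.
* Each non-outlier is deleted with probability at most $e^{-h^2/2}=W^{-4}$. So at most $120KB/W^4$ of them are deleted with probability at least $5/6$.

Call the stage successful if both events occur. As $\rho^{3/2}\le\rho$, its unconditional probability of success is at least

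$$\tfrac16\Pr(\langle\boldsymbol\omega,\mathbf u\rangle\ge a)\ge\exp(-C\rho\beta^2\log W)$$

for an absolute constant $C$.

A successful stage removes at least $\rho K/4$ outliers. By induction on the number $K'$ of remaining outliers, all further stages succeed with probability at least $\exp(-4C(K'/K)\beta^2\log W)$.

If all stages succeed, there are at most $4(8\beta)^{4/3}\le W^2$ of them. They delete at most $K+120KB/W^2$ points in total, and then the filter returns a vector. Repeating the whole process $\exp(O(\beta^2\log W))$ times and keeping the best vector proves the lemma. $\square$

*Proof of Lemma 3.3.* Let $\rho_l=100^{J-l}\lceil W^{0.9}\rceil$ for $1\le l\le J$, where $J$ is the largest integer with $\rho_1\le W/20$. Then $J=\Theta(\log W)$.

At stage $l=1,\dots,J$, independently draw a uniform ordering of $Y$ and a uniform integer $r_l\in[\rho_l,2\rho_l]$. A *leader* is a point that comes first among all points within $5\rho_l$ of it. For each leader $j$, accept the ball $(j,r_l)$ if it is separated from all balls accepted at earlier stages.

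Leaders of one stage are more than $5\rho_l$ apart. So the accepted balls are pairwise separated, and at most one leader of stage $l$ is within $2.5\rho_l$ of $i$. The expected number of rims containing $i$ is therefore at most $\sum_l(20g+1)/\rho_l\le W^{-0.8}$. This proves part 1.

For part 2, call $i$ *covered* if $\Delta(i,j)\le r$ for an accepted ball $(j,r)$. By part 1, it suffices to show that $i$ is uncovered with probability at most $W^{-\theta}$.

Let $V(x)$ count the points of $Y$ within $x$ of $i$. Let $E_l$ be the event that, at stage $l$, the first point within $6\rho_l$ of $i$ lies within $\rho_l$ of $i$. That point is then a leader. Telescoping gives

$$\prod_l\Pr(E_l)=\prod_l\frac{V(\rho_l)}{V(6\rho_l)}\ge W^{-6}.$$

So at least $J/2$ stages have $\Pr(E_l)\ge W^{-12/J}\ge p_0$, for an absolute constant $p_0>0$. Call these stages *good*.

Say that stage $l$ *blocks* a later stage $l'$ if some leader $j$ of stage $l$ has

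$$r_l<\Delta(i,j)\le r_l+4\rho_{l'}.$$

Suppose that $i$ is uncovered and $E_{l'}$ occurs. The ball of the leader given by $E_{l'}$ was then rejected because of an earlier ball. By the triangle inequality, stage $l'$ is blocked.

Let $N_l$ be the number of stages that $l$ blocks. These variables are independent. Only one leader of stage $l$ can cause blocking, so the random radius gives $\Pr(N_l\ge q)\le4\cdot100^{-q}$ for $q\geq 1$. Hence $\mathbb E\,2^{N_l}\le1.05$, and

$$\Pr\Big(\sum_lN_l\ge J/4\Big)\le(1.05\cdot2^{-1/4})^J\le0.9^J.$$

Outside this event, at least $J/4$ good stages are unblocked. Whether a stage is blocked is determined before that stage begins. So the probability that there are this many such stages and that $E_l$ fails in all of them is at most $(1-p_0)^{J/4}$. The two bounds sum to $W^{-\Omega(1)}$. $\square$

### 5.3. The filter

*Proof of Lemma 3.2.* Take $\theta$ from Lemma 3.3, and put

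$$t=\beta W^\theta\le W^{0.6},\qquad\kappa=W^5/K\le1 .$$

The filter runs for $B^2$ rounds. In each round it solves a semidefinite program that assigns a value $[f]$ to certain monomials $f$. We write $\overline f$ for $B^{-2}$ times the sum of $[f]$ over the rounds so far.

Among the symbols are $s_i$ and $b_i$, which stand for the hinge loss of point $i$ and the indicator that it is an outlier. At the start of a round, point $i$ is *dropped* if $\overline{b_i}\ge W/B$, and is *live* otherwise. Let $U$ be the set of live points with $\overline{s_i}\ge0.1$.

**Step 1: The program.** At the start of each round define

$$A_{ij}=\frac B{2W}\,\overline{b_ib_j},\qquad G=2K\sum_{q\ge1}\Big(\frac A{2K}\Big)^q,\qquad\Delta(i,j)=\min\{W/2,\ g-\log G_{ij}\}\quad(i\ne j),$$

with $\Delta(i,i)=0$. Step 2 shows that the series converges, so $G$ is computed by one matrix inversion. The words inside, rim, outside and separated refer to the current $\Delta$.

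The symbols of the round are:

* the coordinates of a vector $\mathbf v$;
* $s_i,p_i,b_i$ for each live $i$;
* $e_i,o_i$ for each $i\in U$;
* $\chi_\tau$ for each ball $\tau$ centered in $U$.

There is an unknown $[f]$ for each monomial of degree at most three, and $[\cdot]$ is extended linearly. We require $[1]=1$, and $[f]\ge0$ for monomials that do not involve $\mathbf v$. A monomial with a symbol that is absent from the round has value zero. Below, $\tau=(j,r)$ and $\tau'=(j',r')$.

**(C1)** $[\langle\mathbf v,\mathbf z_i\rangle f]=[(1+p_i-s_i)f]$ for each live $i$, for $f=1$ and for each $f=\chi_\tau$.

**(C2)** $[s_i]\le2B[b_i]$, $\ [b_ib_j]\le[b_i]\le1$, $\ \sum_i[b_i]\le K$, and $\sum_j[b_ib_j]\le K[b_i]$.

**(C3)** $[\chi_\tau]\le\kappa[b_j]$ and $[s_i\chi_\tau]\le2B\kappa[b_ib_j]$. Also $\sum_\tau[f\chi_\tau]\le W^6[f]$ for $f\in\{1,s_i,p_i\}$.

**(C4)** For each live $i$, the matrix $([p_iff'])$, with $f,f'$ ranging over $1$ and the $\chi_\tau$, is positive semidefinite, and $[p_i\chi_\tau^2]=[p_i\chi_\tau]$. For $\tau\ne\tau'$ we have $[p_i\chi_\tau\chi_{\tau'}]\le B\kappa^2[b_jb_{j'}]$, and the left side is zero unless the balls are separated.

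**(C5)** The matrix $([ff'])$, with $f,f'$ ranging over the coordinates of $\mathbf v$ and the $e_i$, is positive semidefinite. Moreover,

$$[\|\mathbf v\|^2]\le B^2,\qquad[\langle\mathbf v,\mathbf z_i\rangle^2]\le B[1+p_i+s_i]\ \text{ for live }i,\qquad[e_i\langle\mathbf v,\mathbf z_i\rangle]\le-\tfrac BW[e_i],$$

$$[e_ie_j]\le[b_ib_j],\qquad\sum_{i,j:\ \Delta(i,j)\le3g}[e_ie_j]\le K^2/W^4.$$

**(C6)** For each $i\in U$,

$$[s_i]\le\sum_{\tau:\ i\text{ inside }\tau}[s_i\chi_\tau]+2B[e_i]+[o_i].$$

Moreover,

$$\sum_{i\in U}[o_i]\le\frac{2KB}t,\qquad\sum_i\ \sum_{\tau:\ i\text{ on the rim of }\tau}[s_i\chi_\tau]\le\frac{KB}t .$$

If the program is infeasible in some round, the filter returns $U$. Otherwise it rounds the accumulated solution as in Step 5.

**Step 2: Properties of the accumulated values.** By (C2) and the rule for dropping points, we always have

$$\overline{b_i}\le2W/B,\qquad\overline{s_i}\le4W,\qquad\sum_i\overline{s_i}\le2KB .$$

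At most $KB/W$ points are ever dropped, and at most $20KB$ points ever reach $\overline{s_i}\ge0.1$.

The matrix $A$ is symmetric, with entries in $[0,1]$ and row sums at most $K$. So the $q$-th term of $G$ has entries at most $2^{1-q}$. It follows that $A\le G\le2$ entrywise, and that $G$ has row sums at most $2K$. Distances can only decrease from round to round.

For $0\le\rho<W/2$, the rounds in which $\Delta(i,j)>\rho$ contribute at most

$$3W\,2^{g-\rho}/B\tag{4}$$

to $\overline{b_ib_j}$. Indeed, $A_{ij}\le G_{ij}<2^{g-\rho}$ at the start of the last such round, and that round adds at most $B^{-2}$.

The function $\Delta$ is nearly a metric. Expanding $G^2$ and separating the powers $q>2W+1$ gives

$$\sum_lG_{il}G_{lj}=4K^2\sum_{q\ge2}(q-1)\big((A/2K)^q\big)_{ij}\le4KW\,(G_{ij}+2^{-W}).$$

If $\Delta(i,j)>\Delta(i,l)+\Delta(l,j)$, then both terms on the right are below $W/2$, and so

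$$G_{il}G_{lj}>2^{2g-\Delta(i,j)}\ge2^{g-1}(G_{ij}+2^{-W}).$$

Hence, for every pair $i,j$,

$$\#\{l:\Delta(i,j)>\Delta(i,l)+\Delta(l,j)\}\le8KW2^{-g}.\tag{5}$$

**Step 3: Feasibility.** Suppose that $\sum_{i\in U}s_i^*\le KB/\beta$. We show that the program is feasible, which justifies returning $U$ when it is not. We give the symbols random values and let $[\cdot]$ be expectation.

Set $\mathbf v=\mathbf v^*$, $s_i=s_i^*$, $p_i=(\langle\mathbf v^*,\mathbf z_i\rangle-1)_+$ and $b_i=\mathbf 1\{i\in\mathcal O\}$. For $i\in U$, set $e_i=1$ if both of the following hold, and $e_i=0$ otherwise:

* $\langle\mathbf v^*,\mathbf z_i\rangle\le-B/W$;
* fewer than $K/W^4$ points of $\mathcal O\cap U$ are within $3g$ of $i$.

Let $Y$ contain each point of $\mathcal O\cap U$ independently with probability $\kappa$. If $|Y|\le W^6$ and $\Delta$ is a metric on $Y$, draw balls by Lemma 3.3. Otherwise take no balls. Let $\chi_\tau$ indicate the chosen balls. Finally, let $o_i=s_i^*$ if $e_i=0$ and $i$ is inside no chosen ball, and $o_i=0$ otherwise.

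Constraints (C1)–(C5) and the first inequality of (C6) follow directly from these definitions. For (C4), note that separated balls have distinct centers, which both lie in $Y$ with probability at most $\kappa^2$.

Call an outlier $i$ *irregular* if $\Delta$ is not a metric on $Y\cup\{i\}$. By (5), at most $8K^3W2^{-g}$ triples of outliers violate the triangle inequality. So the expected number of irregular outliers is at most

$$8K^3W2^{-g}\,(K\kappa^3+3\kappa^2)\le K/W^7 .$$

By part 1 of Lemma 3.3, the rim sum in (C6) is then at most $2B(KW^{-0.8}+W^6\cdot K/W^7)\le KB/t$.

Now take $i\in\mathcal O\cap U$ with $e_i=0$. Either $s_i^*\le2B/W$, or $i$ is within $3g$ of $Y$ with probability at least $1-e^{-W}$. Also $\Pr(|Y|>W^6)\le1/W$. Part 2 of Lemma 3.3 gives

$$\sum_{i\in U}[o_i]\le W^{-\theta}\sum_{i\in U}s_i^*+O(KB\,W^{-0.8})\le2KB/t .$$

Thus the program is feasible.

For the rest of the proof, all rounds were feasible and bars denote final values. We consider only points that were live in every round, since the others number at most $KB/W$.

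**Step 4: Little loss is charged to the $e_i$.** Let $U^*$ be the set of points with $\overline{s_i}\ge0.1$ and $\overline{p_i}\le W^3$. We claim that

$$\sum_{i\in U^*}\overline{e_i}\le9K/W.\tag{6}$$

Let $M=\sum_{i\in U^*}\mathbf z_i\mathbf z_i^\top$, and let $\Pi$ project onto the eigenvectors of $M$ with eigenvalue at most $W^7K$. By (C5), $\overline{\mathbf v^\top M\mathbf v}\le20KB\cdot2W^3B$. Hence

$$\overline{\|(I-\Pi)\mathbf v\|^2}\le40B^2/W^4.$$

Put $\boldsymbol\zeta=\sum_{i\in U^*}e_i\mathbf z_i$. Then $\overline{\|\boldsymbol\zeta\|^2}\le\sum_{i,j}\overline{e_ie_j}\le K^2$. We split

$$\overline{\|\Pi\boldsymbol\zeta\|^2}=\sum_{i,j\in U^*}\overline{e_ie_j}\,\langle\Pi\mathbf z_i,\mathbf z_j\rangle$$

into three parts.

* Pairs with inner product at most $W^{-4}$ contribute at most $K^2/W^4$.
* For the remaining pairs, the rounds with $\Delta(i,j)\le3g$ contribute at most $K^2/W^4$, by (C5).
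* There are at most $20KB\cdot W^{15}K$ remaining pairs, because $\sum_{j\in U^*}\langle\Pi\mathbf z_i,\mathbf z_j\rangle^2\le W^7K$. By (4), the other rounds contribute at most $3W2^{-2g}/B$ for each of them. The total is again at most $K^2/W^4$.

Positive semidefiniteness in (C5) allows the Cauchy–Schwarz inequality, which gives

$$\frac BW\sum_{i\in U^*}\overline{e_i}\le-\overline{\langle\mathbf v,\boldsymbol\zeta\rangle}\le\frac{\sqrt{40}\,B}{W^2}\cdot K+B\cdot\frac{\sqrt3\,K}{W^2}.$$

This proves (6).

**Step 5: Rounding.** For each ball $\tau=(j,r)$ whose center was ever in $U$, put $\lambda_\tau=2^{-r}/K$. Draw independent variables $X_\tau\sim\mathrm{Bernoulli}(\lambda_\tau)$. For $f\in\{\mathbf v,1,p_i,s_i\}$ define

$$\widehat f=\overline f+\Big(1-\frac1W\Big)\sum_\tau\Big(\frac{X_\tau}{\lambda_\tau}-1\Big)\overline{f\chi_\tau}.$$

The filter returns $\widehat{\mathbf v}$. By (C1),

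$$\langle\widehat{\mathbf v},\mathbf z_i\rangle=\widehat1+\widehat{p_i}-\widehat{s_i}.\tag{7}$$

We bound the three terms in turn.

*The term $\widehat1$.* Its mean is 1. By (C3), its variance is at most

$$\sum_\tau\overline{\chi_\tau}^{\,2}/\lambda_\tau\le W^6\max_\tau\overline{\chi_\tau}/\lambda_\tau\le2W^{12}B^{-0.9}.$$

So $\widehat1\ge0.9$ with probability $1-o(1)$.

*The term $\widehat{p_i}$.* This is where separation is used. Write $p=\overline{p_i}$ and $p_\tau=\overline{p_i\chi_\tau}$. If $p=0$ then $\widehat{p_i}=0$, so assume $p>0$. Let

$$S=\{\tau:p_\tau>W^{-15}\lambda_\tau\,p\}.$$

By (C3), $\sum_{\tau\in S}\lambda_\tau\le W^{21}$. By (C4), and (4) with $\rho=r+r'+10g$, distinct balls satisfy

$$\overline{p_i\chi_\tau\chi_{\tau'}}\le3W^{11}2^{-9g}\lambda_\tau\lambda_{\tau'}.$$

Constraint (C4) also gives $\overline{p_i(1-\sum_{\tau\in S}\chi_\tau)^2}\ge0$. Expanding the square,

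$$\sum_{\tau\in S}p_\tau\le p+3W^{53}2^{-9g}\le p+1/W .$$

For the balls not in $S$ we use the following bound (Maurer, 2003). A sum of independent non-negative variables $\xi_\tau$ falls $x$ below its mean with probability at most $\exp(-x^2/(2\sum_\tau\mathbb E\xi_\tau^2))$.

Take $\xi_\tau=X_\tau p_\tau/\lambda_\tau$ for $\tau\notin S$, so that $\sum\mathbb E\xi_\tau^2\le W^{-9}p^2$, and take $x=p/(2W)$. Except with probability $\exp(-W^7/8)$, we get

$$\widehat{p_i}\ \ge\ p-\Big(1-\frac1W\Big)\Big(p+\frac1W\Big)-\frac p{2W}\ \ge\ \frac{\overline{p_i}}{2W}-\frac1W.\tag{8}$$

Since $n\le2^{W^3}$, this holds for all points at once with probability $1-o(1)$.

*The term $\widehat{s_i}$.* Write $\overline{s_i\chi_\tau}=s_{i\tau}^{\rm in}+s_{i\tau}^{\rm rim}+s_{i\tau}^{\rm out}$, splitting the rounds by the position of $i$ relative to $\tau$. Then

$$\widehat{s_i}\le\Big(\overline{s_i}-\sum_\tau s^{\rm in}_{i\tau}\Big)_++\frac{\overline{s_i}}W+\sum_\tau\frac{X_\tau}{\lambda_\tau}s^{\rm in}_{i\tau}+\sum_\tau\frac{X_\tau}{\lambda_\tau}s^{\rm rim}_{i\tau}+\Big|\sum_\tau\Big(\frac{X_\tau}{\lambda_\tau}-1\Big)s^{\rm out}_{i\tau}\Big|.$$

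Each of the following five bounds fails for $O(KB/t)$ points in expectation.

1. *The first term is at most $0.2+\overline{p_i}/(2W)$.* For $i\notin U^*$ this is immediate, since either $\overline{s_i}<0.1$, or $\overline{p_i}>W^3$ and $\overline{s_i}\le4W$. For $i\in U^*$, the rounds before $i$ entered $U$ contribute at most $0.1+2/B$. So by (C6) the term is at most $0.11+2B\overline{e_i}+\overline{o_i}$. By (6) and (C6), the last two summands total $O(KB/t)$ over $U^*$.

2. *The second term is at most $0.1$.* Its sum over all points is at most $2KB/W$.

3. *The third term is zero.* A point that was ever inside $(j,r)$ is still inside it at the end. By the row sums of $G$, there are at most $1+2K2^{r-11g}$ such points. Multiply by $\lambda_\tau$ and sum over at most $20KBW$ balls. The result is at most $KB/W$.

4. *The fourth term is at most $0.1$.* By (C6), its expectation summed over all points is at most $KB/t$.

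5. *The fifth term is at most $0.1$.* By (C3) and (4), $s^{\rm out}_{i\tau}\le6W^62^{-9g}\lambda_\tau$. Also $\sum_\tau s^{\rm out}_{i\tau}\le W^6\overline{s_i}$. So the centered sum has variance at most $\overline{s_i}/W$. Apply Chebyshev's inequality and sum over $i$.

By Markov's inequality, with probability at least $3/4$ all five bounds hold for all but $O(KB/t)$ points. For those points, (7) and (8) give

$$\langle\widehat{\mathbf v},\mathbf z_i\rangle\ge0.9-1/W-0.5>0 .$$

Hence $\widehat{\mathbf v}$ errs on $O(KB/t)$ points with probability at least $1/2$. $\square$

*Proof of Proposition 3.* Let $c=\theta/2$.

**Case 1: $n\le2^{W^3}$.** Apply Lemmas 3.1 and 3.2 with $\beta=\sqrt{W/\log W}$. The factor $\exp(O(\beta^2\log W))$ is polynomial in $B$. The number of errors is $O(KB\sqrt{\log W}/W^{1/2+\theta})=O(KB/W^{1/2+c})$.

**Case 2: $n>2^{W^3}$.** Now $\exp(O(W^2\log W))$ is polynomial in $n$, so we can afford $\beta=W$.

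As the filter, run the Perceptron from zero, updating at most once on each point, for at most $q=\lceil2KB/W\rceil$ updates. If no unused point is misclassified at some time, the current vector errs on at most $q$ points. Otherwise the set $U$ of the $q$ used points has $\|\sum_{i\in U}\mathbf z_i\|\le\sqrt q$. Since $K\ge B^2$ gives $q>4B^2$,

$$\sum_{i\in U}s_i^*\ge q-B\sqrt q>q/2\ge KB/W .$$

This is a $W$-filter with error $q$, and Lemma 3.1 gives $O(KB/W)$ errors. $\square$

## 6. Discussion

Under the randomized Exponential Time Hypothesis, the best factor by which an efficient proper learner can improve on the hinge loss guarantee lies between $\log^{1/2+c}B$ and $\log^{3/2}B$. The near-optimality of the hinge loss among convex surrogates therefore extends, up to a polylogarithmic factor, to all efficient ways of choosing a linear predictor. Its optimality up to a constant factor does not extend.

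We have not determined the exact exponent. Our constant $c$ is very small, and whether the ratio $B/\log B$ can be attained properly remains open. The distributions in Theorem 1 have dimension polynomial in $B$ and margin error inverse polynomial in $B$. The theorem therefore does not address learners that aim only at a constant error rate. It also says nothing about improper learners.
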